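# Distributionally Robust Federated Learning with Client Drift Minimization: A Counterexample and a Short Proof for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DRDM algorithm of Krouka, Ben Issaid and Bennis combines distributionally robust federated learning with dynamic regularization. Their main theorem bounds its duality gap by $O(T^{-3/8})$ for smooth convex losses. We show that the theorem is false for the algorithm as stated: with two clients and affine losses, the gap can stay at least $1/2$ for every $T$. We then correct the algorithm by weighting the server's correction with the dual variable, projecting only at the server, and evaluating the dual gradient at the end of the round. For the corrected algorithm we prove the claimed bound, term by term, with the original assumptions and parameter values. The proof consists of three short lemmas. It uses no virtual iterates and no bound on gradient dissimilarity.

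## I. INTRODUCTION

Federated learning (FL) trains a shared model on data that remain with the clients. When the clients' distributions differ, a small average loss can hide a large loss at one client. Agnostic FL [2] therefore minimizes the loss of the worst mixture of clients. A practical method for this problem must also cope with partial participation, and with the drift that builds up when clients take several steps between communications.

Krouka, Ben Issaid and Bennis [1] proposed *DRDM* for this purpose. It samples clients according to the dual variable, as in *DRFA* [3], and corrects their drift with the dynamic regularizer of *FedDyn* [4]. Theorem 1 of [1] claims a duality gap of order $T^{-3/8}$ after $T$ local iterations. Its proof uses seven lemmas and three sequences of deviations between local and virtual models.

**That theorem cannot be proved as stated, because it is false.** The server update inherited from FedDyn can come to rest at a minimizer of the *uniform* average of the losses, whatever the dual variable is. We give counterexamples and then prove the same inequality for a corrected algorithm. Our positive result concerns the corrected algorithm only.

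### A. RELATED WORKS

#### 1) DRIFT CORRECTION IN FL

FedDyn [4] and *SCAFFOLD* [5] keep one correction vector per client and minimize a fixed average of the losses. Dai, Pan and Yan [8] analyze a deterministic composite version of FedDyn with unconstrained local problems and one proximal step at the server. We place the projection in the same way.

#### 2) DISTRIBUTIONALLY ROBUST OPTIMIZATION IN FL

The dual estimator, the parameter schedule and the form of the bound in [1] go back to DRFA [3]. Liu et al. [9] recently extended DRFA to Wasserstein ambiguity sets, without dynamic regularization. The closest precedent for our correction is *SCAFF-PD* [6], which weights control variates by the dual variable but collects fresh gradients from every client in every round. Stored gradients are used for centralized robust optimization in [10]. We know of no other proof or correction of the theorem of [1].

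#### 3) PROOF TECHNIQUES

Our potential function, and the use of cocoercivity to cancel a variance term, come from the analysis of *SAGA* [7]; see also [5]. We treat the averaged local gradient as an inexact oracle in the spirit of [11]. The dual step is online gradient ascent [12]. Letting one player move after seeing the other's choice is a standard device in game dynamics [13]. What we add is the observation that FedDyn's memory update fits the SAGA argument even when the sampling distribution changes arbitrarily between rounds.

### B. CONTRIBUTIONS

- We disprove Theorem 1 of [1], both when the client memories start at the local gradients and when they start at zero.
- We give a corrected algorithm, *C-DRDM*, that keeps the local search direction, the memory update and the dual estimator of DRDM.
- We prove the bound claimed in [1] for C-DRDM, with explicit constants and without the gradient dissimilarity term.

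Section II describes both algorithms, Section III gives the convergence analysis, Section IV gives the counterexamples, and Section V concludes. Appendices A–D complete the convergence proof, and Appendix E contains one more counterexample.

## II. PROBLEM FORMULATION & PROPOSED ALGORITHM

Client $i\in\{1,\dots,N\}$ has the objective $f_i(w)=\mathbb E\,\ell_i(w;\zeta)$. For a closed convex set $\mathcal W\subset\mathbb R^d$ and the probability simplex $\Lambda\subset\mathbb R^N$, the problem is

$$\min_{w\in\mathcal W}\max_{\lambda\in\Lambda}\;F(w,\lambda):=\sum_{i=1}^N\lambda_if_i(w).$$

As in [1], a random output $(\hat w,\hat\lambda)$ is measured by

$$\mathrm{Gap}:=\max_{q\in\Lambda}\mathbb E F(\hat w,q)-\min_{u\in\mathcal W}\mathbb E F(u,\hat\lambda).$$

There are $S$ rounds of $\tau$ local steps, and $T=S\tau$. In each round, $m\le N$ clients are sampled according to $\lambda$. We write $w$ for the current global model and mark updated quantities with a superscript $+$.

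#### 1) LOCAL MODEL UPDATE

Client $i$ holds a memory vector $h_i$, denoted $\nabla f_i(w_i^{(s\tau)})$ in [1]. In DRDM, a sampled client starts from $x_0=w$ and computes

$$x_{k+1}=\Pi_{\mathcal W}(x_k-\eta d_k),\qquad d_k=\nabla\ell_i(x_k;\zeta_k)-h_i+\mu(x_k-w),\tag{1}$$

for $0\le k<\tau$. It uploads $y=x_\tau$ and subtracts $\mu(y-w)$ from $h_i$. C-DRDM omits the projection in (1).

#### 2) GLOBAL MODEL UPDATE

Given the uploads $y_1,\dots,y_m$, the DRDM server sets

$$c^+=c-\frac{\mu}{N}\sum_{j=1}^m(y_j-w),\qquad w^+=\frac1m\sum_{j=1}^m y_j-\frac{c^+}{\mu}.\tag{2}$$

Thus $c$ tracks the uniform average of the memories. C-DRDM instead uses their $\lambda$-weighted average, multiplied by

$$\alpha:=\eta\sum_{k=0}^{\tau-1}(1-\eta\mu)^k,$$

and projects the result. If $0<\eta\mu<1$, then $\alpha\to1/\mu$ as $\tau\to\infty$. So the coefficient in (2) corresponds to solving the local problems exactly.

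#### 3) DUAL VARIABLE UPDATE

The server sends a model $w'$ to a uniformly random set $\mathcal U$ of $m$ clients and sets

$$\lambda^+=\Pi_\Lambda(\lambda+\tau\gamma v),\qquad v=\frac Nm\sum_{i\in\mathcal U}\ell_i(w';\zeta_i)\,e_i,\tag{3}$$

where $e_i$ is the $i$th unit vector. In DRDM, $w'$ is a snapshot obtained by applying (2) to the local iterates at a random step. In C-DRDM, $w'=w^+$.

> **Algorithm 1 (C-DRDM).** Start from $w^{(0)}\in\mathcal W$, $\lambda^{(0)}\in\Lambda$ and memories $h_i^{(0)}$. In each round $s=0,\dots,S-1$:
>
> 1. Draw $i_1,\dots,i_m$ independently from $\lambda$.
> 2. For each $j$, client $i_j$ starts from $x_0=w$, runs $x_{k+1}=x_k-\eta d_k$ for $\tau$ steps with fresh samples, and uploads $y_j=x_\tau$.
> 3. Set $w^+=\Pi_{\mathcal W}\big(\frac1m\sum_jy_j-\alpha\sum_i\lambda_ih_i\big)$.
> 4. For each $i$, set $h_i^+=h_i-\mu\sum_{j:\,i_j=i}(y_j-w)$.
> 5. Apply (3) with $w'=w^+$.
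>
> Output $\hat w=\frac1S\sum_{s=1}^{S}w^{(s)}$ and $\hat\lambda=\frac1S\sum_{s=0}^{S-1}\lambda^{(s)}$.

Independent draws are the sampling model behind the mean and variance formulas in [1, Lemma 1]. A client drawn twice performs two independent runs. The server must now store the $N$ memories, but it can update them from the uploads, so no extra communication is needed during the rounds.

## III. CONVERGENCE ANALYSIS

We use the hypotheses of [1], with their domains made explicit.

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 2 (Gradient bounds).** For $w\in\mathcal W$, we have $\|\nabla f_i(w)\|\le G_w$ and $\|(f_1(w),\dots,f_N(w))\|\le G_\lambda$.

**Assumption 3 (Diameters).** The sets $\mathcal W$ and $\Lambda$ have diameters at most $D_{\mathcal W}$ and $D_\Lambda$.

**Assumption 4 (Variances).** At every point, $\nabla\ell_i(\cdot\,;\zeta)$ is unbiased for $\nabla f_i$ and has variance at most $\sigma_w^2$. For $w\in\mathcal W$ and a uniform index $J$, the unbiased estimator $N\ell_J(w;\zeta)e_J$ of $\nabla_\lambda F$ has variance at most $\sigma_\lambda^2$.

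The factor $N$ in Assumption 4 is left out of the corresponding assumption in [1], but it is present in the update (3) and is needed for unbiasedness. The joint smoothness of $F$, also assumed in [1], is not needed here.

Theorem 1 of [1] asserts that DRDM with

$$\tau=\frac{T^{1/4}}{\sqrt m},\qquad\eta=\frac1{4L\sqrt T},\qquad\gamma=T^{-5/8},\qquad\mu=2L\sqrt{\frac Nm}\tag{4}$$

satisfies

$$\mathrm{Gap}\le O\Big(\frac{D_{\mathcal W}^2+G_w^2}{\sqrt T}+\frac{D_\Lambda^2}{T^{3/8}}+\frac{G_\lambda^2}{m^{1/2}T^{3/8}}+\frac{\sigma_\lambda^2}{m^{3/2}T^{3/8}}+\frac{\sigma_w^2+\Gamma}{m\sqrt T}\Big).\tag{5}$$

Here $\Gamma\ge0$ measures gradient dissimilarity. The hidden constant absorbs $L$ and, through $\mu$, also $N$.

We now analyze one round of C-DRDM. In the three lemmas, expectations are conditional on the earlier rounds, and we assume

$$m\eta\tau\mu\le\tfrac12,\qquad m\eta\tau L\le\tfrac1{32}.\tag{6}$$

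Fix a comparator $u\in\mathcal W$ and put $z_i=\nabla f_i(u)$. The $m$ local runs are independent copies of one run $(I,x_0,\dots,x_\tau)$ with $I\sim\lambda$. Let $g_k=\nabla\ell_I(x_k;\zeta_k)$ and $\rho=1-\eta\mu$. Since $x_{k+1}-w=\rho(x_k-w)-\eta(g_k-h_I)$,

$$x_k-w=-\eta\sum_{l<k}\rho^{k-1-l}(g_l-h_I).\tag{7}$$

The weights $p_k=\eta\rho^{\tau-1-k}/\alpha$, $0\le k<\tau$, sum to one. By (6), $\rho^\tau\ge1-\eta\tau\mu\ge1/2$, so

$$\eta/2\le\alpha p_k\le\eta,\qquad\eta\tau/2\le\alpha\le\eta\tau.\tag{8}$$

Put $\bar g=\sum_kp_kg_k$, and let $\bar g_j$ be its value in run $j$. Then (7) gives $y_j=w-\alpha(\bar g_j-h_{i_j})$, and Steps 3 and 4 become

$$w^+=\Pi_{\mathcal W}(w-\alpha\hat g),\qquad\hat g:=\sum_i\lambda_ih_i+\frac1m\sum_j(\bar g_j-h_{i_j}),\tag{9}$$

$$h_i^+=h_i+\alpha\mu\sum_{j:\,i_j=i}(\bar g_j-h_i).\tag{10}$$

The proof uses three quantities:

$$R=\max_{0\le k\le\tau}\mathbb E\|x_k-w\|^2,\qquad B=\sum_kp_k\,\mathbb E\|\nabla f_I(x_k)-z_I\|^2,\qquad\Psi=\sum_i\|h_i-z_i\|^2.$$

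**Lemma 1.** *The drift satisfies*

$$R\le12\alpha^2B+9\alpha\eta\sigma_w^2+\frac{3\alpha}{m\mu}\big(\Psi-\mathbb E\Psi^+\big).$$

*Proof.* See Appendix B. ∎

**Lemma 2.** *The potential $\Phi=\frac1{2\alpha}\|w-u\|^2+\frac4{m^2\mu}\Psi$ satisfies*

$$\mathbb E\big[F(w^+,\lambda)-F(u,\lambda)\big]\le\Phi-\mathbb E\Phi^++\frac{12\eta\sigma_w^2}{m}.$$

*Proof.* See Appendix C. ∎

**Lemma 3.** *For every $q\in\Lambda$,*

$$\mathbb E\big[F(w^+,q)-F(w^+,\lambda)\big]\le\frac{\|\lambda-q\|^2-\mathbb E\|\lambda^+-q\|^2}{2\tau\gamma}+\frac{\tau\gamma(G_\lambda^2+\sigma_\lambda^2)}{2m}.$$

*Proof.* Projection is nonexpansive, so

$$\|\lambda^+-q\|^2\le\|\lambda-q\|^2-2\tau\gamma\langle v,q-\lambda\rangle+\tau^2\gamma^2\|v\|^2.$$

Given $w^+\in\mathcal W$, the mean of $v$ is $(f_i(w^+))_{i\le N}$, and its second moment is

$$\frac Nm\sum_i\mathbb E\,\ell_i(w^+;\zeta)^2=\frac1m\mathbb E\|N\ell_J(w^+;\zeta)e_J\|^2\le\frac{G_\lambda^2+\sigma_\lambda^2}{m}.$$

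Take expectations and rearrange. ∎

Adding Lemmas 2 and 3 over the rounds gives the main result.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\|h_i^{(0)}\|\le G_w$ for all $i$. Under (6), C-DRDM satisfies*

$$\mathrm{Gap}\le\frac{D_{\mathcal W}^2}{\eta T}+\frac{16N\tau G_w^2}{m^2\mu T}+\frac{12\eta\sigma_w^2}{m}+\frac{D_\Lambda^2}{2\gamma T}+\frac{\tau\gamma(G_\lambda^2+\sigma_\lambda^2)}{2m}.\tag{11}$$

*With the parameters (4), it satisfies (5), even with $\Gamma$ replaced by zero. Explicitly, for $T\ge\max\{N^2,8^4m^2\}$,*

$$\mathrm{Gap}\le\frac{4LD_{\mathcal W}^2}{\sqrt T}+\frac{8G_w^2}{Lm^2\sqrt T}+\frac{3\sigma_w^2}{Lm\sqrt T}+\frac{D_\Lambda^2}{2T^{3/8}}+\frac{G_\lambda^2+\sigma_\lambda^2}{2m^{3/2}T^{3/8}}.\tag{12}$$

*Proof.* See Appendix D. ∎

The condition on $h_i^{(0)}$ allows both $h_i^{(0)}=0$ and $h_i^{(0)}=\nabla f_i(w^{(0)})$. The first three terms of (12) come from the primal player. They account for the initial distance, the cost of learning the memories, and the gradient noise, and all are of order $T^{-1/2}$. The slower rate $T^{-3/8}$ comes only from the dual player, who moves once per round.

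## IV. COUNTEREXAMPLES

We return to the original DRDM, given by (1)–(3). Take $N=2$, $\mathcal W=[-1,1]$, and the noiseless losses

$$f_1(w)=\delta(1+w),\qquad f_2(w)=-\delta w,\qquad0<\delta\le1.\tag{13}$$

All hypotheses of [1] hold, including joint smoothness of $F$ with $L=2$. The other constants in (5) are bounded independently of $\delta$. Since $f_1(-1/2)=f_2(-1/2)=\delta/2$, every output satisfies

$$\mathrm{Gap}\ge\mathbb Ef_1(\hat w)-\delta/2=\delta\big(\tfrac12+\mathbb E\hat w\big).\tag{14}$$

Below, $\hat w$ may be any convex combination of the global models and snapshots that DRDM computes. This includes the last iterate and the average.

**Proposition 1.** *Run DRDM on (13) with $\delta=1$, $w^{(0)}=c^{(0)}=0$, and any $\lambda^{(0)}$ and positive parameters. Suppose that either*

*(a) $h_i^{(0)}=\nabla f_i(w^{(0)})$, as the notation of [1] indicates, with any $m$ and any sampling rule; or*

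*(b) $h_i^{(0)}=0$, as in FedDyn, with both clients participating in every round.*

*Then $\mathrm{Gap}\ge1/2$ for every $T$.*

*Proof.* In case (a), every direction $d_k$ in (1) is zero. Hence the local models, the memories, $c$ and $w$ never change.

In case (b), suppose that a round starts with $w=c=0$ and $h_1=-h_2$. The two gradients are opposite and $\mathcal W$ is symmetric, so the two local trajectories are opposite at every step. By (2), the snapshot is zero and $w^+=c^+=0$. Also $h_1^+=-h_2^+$, so the argument repeats.

In both cases $\hat w=0$, and (14) applies. ∎

The right side of (5) tends to zero on this fixed instance, so Theorem 1 of [1] is false. Appendix E shows that (5) also fails with zero memories and partial participation.

The failure is visible in the last display of the proof in [1]. There the coefficient $144\eta\tau^2$ equals $36/(Lm)$ under (4) and does not decay with $T$. The term it multiplies is omitted from the final $O(\cdot)$ expression.

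## V. CONCLUSION

The convergence theorem of [1] fails for DRDM because the server's correction averages the client memories uniformly. With the three changes in Algorithm 1, the claimed bound holds under the original assumptions and parameters. It follows from a SAGA-type potential and the regret bound for online gradient ascent. The corrected method requires the server to store one vector per client. We have not run experiments, and our results do not bear on the empirical comparisons in [1].

## APPENDIX

### A. OVERVIEW OF THE PROOF

By (9), a round is one projected step with an unbiased estimate of $\mathbb E\bar g$. The single quantity $R$ controls both errors in this step, namely local drift and client sampling. Lemma 1 bounds $R$ by $B$, noise, and a telescoping term. Convexity and smoothness then supply a negative multiple of $B$ that cancels the first of these.

The only external result we use is [14, Theorem 2.1.5]: if $f$ is convex with an $L$-Lipschitz gradient on $\mathbb R^d$, then for all $x,y$,

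$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{15}$$

### B. PROOF OF LEMMA 1

Let $H=\mathbb E\|h_I-z_I\|^2$ and $\xi_l=g_l-\nabla f_I(x_l)$. The $\xi_l$ are martingale differences with $\mathbb E\|\xi_l\|^2\le\sigma_w^2$. In (7), write

$$g_l-h_I=(\nabla f_I(x_l)-z_I)+(z_I-h_I)+\xi_l.$$

The coefficients $a_l=\eta\rho^{k-1-l}$ satisfy $\sum_{l<k}a_l\le\alpha$ and, by (8), $a_l\le\eta\le2\alpha p_l$. The three resulting sums therefore have second moments at most $2\alpha^2B$, $\alpha^2H$ and $\alpha\eta\sigma_w^2$. The first bound uses Cauchy–Schwarz, and the third uses orthogonality of the $\xi_l$. Hence

$$R\le6\alpha^2B+3\alpha^2H+3\alpha\eta\sigma_w^2.\tag{16}$$

Since $m\alpha\mu\le1$, (10) expresses $h_i^+$ as a convex combination of $h_i$ and the $\bar g_j$ with $i_j=i$. Apply Jensen's inequality to $\|h_i^+-z_i\|^2$, sum over $i$, and take expectations:

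$$\mathbb E\Psi^+\le\Psi+m\alpha\mu\big(\mathbb E\|\bar g-z_I\|^2-H\big).$$

Moreover, $\bar g-z_I=\sum_kp_k(\nabla f_I(x_k)-z_I)+\sum_kp_k\xi_k$ and $p_k\le\eta/\alpha$. Thus $\mathbb E\|\bar g-z_I\|^2\le2B+2\eta\sigma_w^2/\alpha$, and

$$H\le2B+\frac{2\eta\sigma_w^2}{\alpha}+\frac{\Psi-\mathbb E\Psi^+}{m\alpha\mu}.$$

Substitute this into (16). ∎

### C. PROOF OF LEMMA 2

Let $g=\mathbb E\bar g=\sum_kp_k\mathbb E\nabla f_I(x_k)$. Because $\mathbb Eh_I=\sum_i\lambda_ih_i$ and the runs are independent, (9) gives

$$\mathbb E\hat g=g,\qquad\alpha^2\,\mathbb E\|\hat g-g\|^2=\frac1m\mathbb E\|x_\tau-\mathbb Ex_\tau\|^2\le\frac Rm.\tag{17}$$

Apply the upper bound in (15) to $(x_k,y)$ and the lower bound to $(x_k,u)$. For every $y\in\mathbb R^d$, this gives

$$f_I(y)-f_I(u)\le\langle\nabla f_I(x_k),y-u\rangle+\frac L2\|y-x_k\|^2-\frac1{2L}\|\nabla f_I(x_k)-z_I\|^2.$$

Use $\frac12\|y-x_k\|^2\le\|y-w\|^2+\|x_k-w\|^2$, average with the weights $p_k$, and take expectations with $y$ fixed:

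$$F(y,\lambda)-F(u,\lambda)\le\langle g,y-u\rangle+L\|y-w\|^2+LR-\frac B{2L}.\tag{18}$$

Given the earlier rounds, (18) is a deterministic inequality valid for all $y$. We may therefore set $y=w^+$, although $w^+$ depends on the sampled clients.

It remains to bound $\langle g,w^+-u\rangle$. The optimality condition for the projection in (9) gives

$$\langle\hat g,w^+-u\rangle\le\frac{\|w-u\|^2-\|w^+-u\|^2-\|w^+-w\|^2}{2\alpha}.$$

By (17) and Young's inequality,

$$\mathbb E\langle g-\hat g,w^+-u\rangle=\mathbb E\langle g-\hat g,w^+-w\rangle\le\frac R{m\alpha}+\frac{\mathbb E\|w^+-w\|^2}{4\alpha}.$$

Insert both bounds into (18). By (6) and (8), $m\alpha L\le1/32$. So the coefficient $L-\frac1{4\alpha}$ of $\mathbb E\|w^+-w\|^2$ is negative, and $L+\frac1{m\alpha}\le\frac4{3m\alpha}$. Hence

$$\mathbb E\big[F(w^+,\lambda)-F(u,\lambda)\big]\le\frac{\|w-u\|^2-\mathbb E\|w^+-u\|^2}{2\alpha}+\frac{4R}{3m\alpha}-\frac B{2L}.$$

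By Lemma 1, the right side is at most

$$\Phi-\mathbb E\Phi^++\frac{12\eta\sigma_w^2}{m}+\Big(\frac{16\alpha}m-\frac1{2L}\Big)B.$$

The last term is nonpositive because $\alpha L\le1/32$. ∎

### D. PROOF OF THEOREM 1

Fix $u\in\mathcal W$ and $q\in\Lambda$. Convexity in $w$ and linearity in $\lambda$ give

$$F(\hat w,q)-F(u,\hat\lambda)\le\frac1S\sum_{s=0}^{S-1}\big[F(w^{(s+1)},q)-F(u,\lambda^{(s)})\big].$$

Each summand is bounded in expectation by adding Lemmas 2 and 3, and the sum telescopes. We have $\Phi\ge0$, and by (8) and $\|h_i^{(0)}-z_i\|\le2G_w$,

$$\Phi^{(0)}\le\frac{D_{\mathcal W}^2}{\eta\tau}+\frac{16NG_w^2}{m^2\mu}.$$

Using $S\tau=T$ and maximizing over $u$ and $q$ proves (11).

Under (4), $m\eta\tau\mu=\sqrt N/(2T^{1/4})$ and $m\eta\tau L=1/(4\tau)$. So (6) holds when $T\ge\max\{N^2,8^4m^2\}$. The second term of (11) then equals $8\sqrt NG_w^2/(Lm^2T^{3/4})$, which is at most $8G_w^2/(Lm^2\sqrt T)$. Substituting (4) into the other terms gives (12), and hence (5) with a constant depending only on $L$.

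For the remaining values, $T\le8^4N^2$. Since $\hat w\in\mathcal W$, adding and subtracting $F(\hat w,\hat\lambda)$ gives

$$\mathrm{Gap}\le G_\lambda D_\Lambda+G_wD_{\mathcal W}\le\tfrac12\big(G_\lambda^2+D_\Lambda^2+G_w^2+D_{\mathcal W}^2\big).$$

In this range, that implies (5) with a constant depending only on $N$. ∎

### E. ADDITIONAL COUNTEREXAMPLE

This appendix is not needed for Theorem 1. It shows that random sampling does not rescue DRDM when the memories start at zero. We take $m=1$, so that sampling with and without replacement coincide.

**Proposition 2.** *Run DRDM on (13) with $m=1$, $L=2$, the parameters (4), $\lambda^{(0)}=(\frac12,\frac12)$, and $w^{(0)}=c^{(0)}=h_i^{(0)}=0$. Let $\varepsilon=1-(1-\eta\mu)^\tau=\Theta(T^{-1/4})$ and $\delta=\varepsilon/2000$. For all large $T$,*

$$\mathrm{Gap}\ge\delta/4=\Omega(T^{-1/4}),$$

*whereas the right side of (5) is $O(T^{-3/8})$ uniformly over these instances.*

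*Proof.* Let $y\in[-1,1]$ be the latest upload, initially $0$, and put $b=c/\mu$. By (2), $w=y-b$ and $b^+=(b+y-y^+)/2$, so $|b|\le2$ always. The same formulas apply to snapshots, so all global models and snapshots lie in $[-3,3]$.

It follows that $\|v\|\le8\delta$, so $\lambda$ moves by at most $8\delta\tau\gamma=O(T^{-5/8})$ per round. For large $T$, both coordinates of $\lambda^{(s)}$ are therefore at least $1/4$ for $s\le s_0:=\lfloor\sqrt T\rfloor$.

Let $n_i^{(s)}$ count the selections of client $i$ before round $s$, and define

$$r_i^{(s)}=\delta(1-\varepsilon)^{n_i^{(s)}},\qquad Z=\sum_{s<S}\big(r_1^{(s)}+r_2^{(s)}\big).$$

Then $\mathbb Er_i^{(s)}\le\delta(1-\varepsilon/4)^{\min(s,s_0)}$, and so

$$\mathbb EZ\le8\delta/\varepsilon+2S\delta e^{-\varepsilon s_0/4}=1/250+o(1).$$

By Markov's inequality, $\Pr(Z>1/8)\le1/24$ for large $T$.

On the event $Z\le1/8$, we show by induction that round $s$ starts with

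$$h_1=\delta-r_1^{(s)},\quad h_2=r_2^{(s)}-\delta,\quad c=\tfrac12\big(r_2^{(s)}-r_1^{(s)}\big),\quad|w|\le\sum_{t<s}\big(r_1^{(t)}+r_2^{(t)}\big).$$

This holds for $s=0$. If it holds for $s$ and client $i$ is selected, then (7) gives the unprojected iterates

$$x_k=w+(-1)^i\,\frac{1-\rho^k}{\mu}\,r_i^{(s)}.$$

Since $\mu\ge2$, they satisfy $|x_k|\le Z$, so the projection is inactive. The formulas for $h_1,h_2,c$ at round $s+1$ follow. The model that (2) forms from $x_k$ is $w+\frac32(x_k-w)-c/\mu$, which lies within $r_1^{(s)}+r_2^{(s)}$ of $w$. This completes the induction and also bounds the snapshots by $Z$.

Thus $|\hat w|\le1/8$ with probability at least $23/24$, and $|\hat w|\le3$ always. Hence $\mathbb E\hat w\ge-1/4$, and (14) gives the claim. ∎
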